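# Two Posterior Samples Are Worse Than One: Sharp Dimension Dependence of Denoising Diffusion Monte Carlo under General Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the error of Denoising Diffusion Monte Carlo (DDMC) depends on the dimension $d$, the time schedule, and the number $n$ of posterior samples averaged in each score estimate. He, Rojas and Tao state a KL bound for general schedules. Its Monte Carlo term decays like $1/n$, and its discretization term is of order $dS$, where $S$ is the sum of the squared relative step sizes. We first show that the Monte Carlo term is unnecessary: with exact posterior samples, the error beyond initialization is $O(dS)$ for $n=1$ and $O(d^{3/2}S)$ for every $n$. Then we prove that the exponent $3/2$ cannot be lowered for **any** $n\ge2$, exact scores included. This lower bound concerns the law of the output, and it needs only one coarse stretch of the schedule, of length about $d^{-1/2}$. Consequently, the general-schedule bound of He, Rojas and Tao is false as stated, and a better score estimate can ruin the sampler. For one schedule and one Gaussian mixture, the KL error is $O(d^{-1/5})$ with one sample per step and $\Omega(d^{1/5})$ with two.

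## 1 Introduction

Sampling from a density proportional to $e^{-V}$ is difficult when high barriers separate its modes. A recent family of samplers avoids the barriers by simulating a denoising diffusion [1, 2, 3]. No trained network is available in this setting, so each score is estimated by averaging $n$ samples from the denoising posterior. He, Rojas and Tao [1] call this scheme DDMC. Their zeroth-order sampler, ZOD-MC, is the special case in which the posterior samples are drawn exactly, by rejection.

The analysis of such samplers builds on that of diffusion models. Let $S$ be the sum of the squared step sizes, each measured relative to the current noise variance. Chen, Lee and Lu [4] bound the discretization error by $O(d^2S)$ for general schedules with small steps. Benton et al. [5] obtain $O(dS)$ for the exponential-decay schedule. Theorem 1 of [1] asserts the bound $O(dS)$ whenever consecutive steps are comparable, at the price of a Monte Carlo term proportional to $1/n$. This raises two questions. What is the true dimension dependence for a general schedule? And does averaging more samples help?

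A recent paper [6] shows that the worst-case *conditional* KL error of one short exact-score step scales as $d^{3/2}$. Conditional errors add up to a divergence between path laws, which bounds the error of the output only from above. The two can differ greatly: for a Gaussian target and $N$ equal steps, they are of order $d/N$ and $d/N^2$. The query lower bounds of [7, 8, 9] do concern the output, but they rely on adversarial score errors. They do not apply to an exact posterior oracle, since one posterior draw at a large time is already an accurate sample.

We answer both questions for the output law. Our contributions are as follows.

- **An upper bound with no Monte Carlo variance term** (Theorem 1). The error is $O(dS)$ with one sample per step, and $O(d^{3/2}S)$ with any number of samples.
- **A local lower bound**, our main result (Theorem 2). Suppose that a time window of relative length $\gg d^{-1/2}$ is crossed with steps $\gg1/d$, each averaging at least two samples. Then some Gaussian mixture is sampled with total variation error close to one, however fine the rest of the schedule is.
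- **The sharp dimension exponent** (Corollaries 2 and 3). It equals $1$ for $n=1$ and $3/2$ for every $2\le n\le\infty$. In particular, [1, Theorem 1] fails for general schedules. Its conclusions for the three schedules discussed in [1] remain valid.

| Result | Score | Schedule | Discretization error |
|---|---|---|---|
| [4] | $L^2$-accurate | general, small steps | $O(d^2S)$ |
| [5] | $L^2$-accurate | exponential decay | $O(dS)$ |
| [1], as stated | $n$ samples | general | $O(dS)$, plus a $1/n$ term |
| [6] | exact | one short step $h$ | conditional error $\Theta(d^{3/2}h^2)$ |
| This paper | $n=1$ | general | $O(dS)$, exponent sharp for the output |
| This paper | $2\le n\le\infty$ | general | $O(d^{3/2}S)$, exponent sharp for the output |

*Table 1: Worst-case KL errors for targets with second moment $O(d)$.*

## 2 Preliminaries

### 2.1 Denoising Diffusion Monte Carlo

Let $p$ be a distribution on $\mathbb R^d$ with second moment $\mathrm m_2^2<\infty$, and let $\gamma^d$ be the standard Gaussian law. Let $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim p$, and let $p_t$ be the law of $X_t$. Put
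$$\sigma_t^2=1-e^{-2t},\qquad \lambda_t=\frac1{e^{2t}-1},\qquad s_t(x,z)=\frac{e^{-t}z-x}{\sigma_t^2}.$$
By Tweedie's formula, $\nabla\ln p_t(x)$ is the mean of $s_t(x,z)$ when $z$ follows the posterior $p_{0|t}(\cdot|x)$ of $X_0$ given $X_t=x$.

A schedule is a sequence $T=\tau_0>\dots>\tau_N=\delta>0$, with steps $\gamma_k=\tau_k-\tau_{k+1}$. In the notation of [1], $\tau_k=T-t_k$. DDMC starts from $x_0\sim\gamma^d$ and iterates
$$x_{k+1}=e^{\gamma_k}x_k+2(e^{\gamma_k}-1)\,s_{\tau_k}(x_k,\bar z_k)+\sqrt{e^{2\gamma_k}-1}\;\xi_k,\qquad \xi_k\sim\gamma^d. \tag{1}$$
Here $\bar z_k$ is the average of $n_k$ independent samples from an oracle whose law is within $W_2$ distance $\delta(\tau_k)$ of $p_{0|\tau_k}(\cdot|x_k)$. The oracle is *exact* if $\delta(\tau_k)=0$ for all $k$. We allow $n_k=\infty$, meaning that $\bar z_k$ is the mean of the oracle's law. For an exact oracle this gives the exact score. We write $q$ for the law of $x_N$.

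The schedule enters through
$$h_k=\frac{\gamma_k}{\sigma_{\tau_k}^2},\qquad h_*=\max_kh_k,\qquad S=\sum_kh_k^2,\qquad S^*=\sum_{j\in\mathbb Z}\max\{h_k:2^j\le\lambda_{\tau_k}<2^{j+1}\}, \tag{2}$$
where an empty maximum is zero. For $T>1$, $\delta<1$, $h_*\le1$ and $\gamma_k=\Theta(\gamma_{k-1})$, the statement of [1, Theorem 1] implies
$$\mathrm{KL}(p_\delta|q)\lesssim(d+\mathrm m_2^2)(e^{-2T}+S)+\sum_kh_k\lambda_{\tau_k}\Big(\delta(\tau_k)^2+\frac{\mathrm m_2^2}{n_k}\Big). \tag{3}$$
The only result of [1] that we use is the standard initialization bound $\mathrm{KL}(p_T|\gamma^d)\le(d+\mathrm m_2^2)e^{-2T}$ for $T\ge1$.

### 2.2 Gaussian Channels and Poisson Processes

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $0<v_0<2v$, Gaussian integration gives
$$\int\frac{\mathcal N(y;\mu_0,v_0I)^2}{\mathcal N(y;\mu,vI)}\,dy=\big(1-(1-v_0/v)^2\big)^{-d/2}\exp\Big(\frac{\|\mu-\mu_0\|^2}{2v-v_0}\Big). \tag{4}$$
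We also use three classical facts.

- **I-MMSE identity** [12]. Let $\mathrm{mmse}(\lambda)$ be the least mean squared error in estimating $X_0$ from $X_0+Z/\sqrt\lambda$, where $Z\sim\gamma^d$. It is nonincreasing and at most $d/\lambda$. The mutual information between $X_0$ and this observation has derivative $\frac12\mathrm{mmse}(\lambda)$.
- **Gebelein's inequality** [18]. If the coordinate pairs of $(g,y)$ are i.i.d. jointly Gaussian with correlation $\rho$, then $\operatorname{Var}\mathbb E[F(g)|y]\le\rho^2\operatorname{Var}F(g)$.
- **Campbell and Mecke formulas** [17]. If $\mathcal C$ is a Poisson process with intensity $\nu$, then $\sum_{c\in\mathcal C}f(c)$ has mean $\int f\,d\nu$ and variance $\int f^2d\nu$. For $f\ge0$, $\mathbb E\sum_{c\in\mathcal C}f(c,\mathcal C)=\int\mathbb Ef(c,\mathcal C\cup\{c\})\,\nu(dc)$.

## 3 The Error of DDMC under General Schedules

Section 3.1 gives the upper bound and Section 3.2 the lower bound. Section 3.3 applies both to the usual schedules. All proofs are in Appendix B.

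### 3.1 Convergence without a Monte Carlo Term

**Theorem 1.** *Let $h_*\le1/4$ and $n_k\in\{1,2,\dots,\infty\}$. For every target with a finite second moment,*
$$\mathrm{KL}(p_\delta|q)\le\mathrm{KL}(p_T|\gamma^d)+4\sum_kh_k\lambda_{\tau_k}\delta(\tau_k)^2+3dS+\min\Big\{40\,d^{3/2}\sum_k\Big(1-\frac1{n_k}\Big)h_k^2,\ 8dS^*\Big\}. \tag{5}$$

The four terms come from initialization, oracle error, the coefficients of the integrator, and averaging. The sample sizes appear only in the last term, which vanishes for $n_k=1$ and is nondecreasing in $n_k$.

### 3.2 A Local Lower Bound

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Consider DDMC with an exact oracle and steps $\gamma_k\le1$. Let $\delta\le t_-<t_+\le\min(1,T)$. Let $N'$ be the number of indices $k<N$ with $\tau_k\in[t_-,t_+]$, and assume that $2\le n_k\le\infty$ at these indices. Put*
$$\Delta=\ln\frac{t_+}{t_-},\qquad \Gamma=d\,\min\Big\{1,\ \Delta^2,\ \frac{\Delta}{N'}\Big\},$$
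*with $\Delta/0=\infty$. If $\Delta\ge C_0h_*$ and $\Gamma\ge C_0$, then there is a finite Gaussian mixture $p\propto e^{-V}$ with $\mathrm m_2^2\le2d$ and $\nabla^2V\preceq\sigma_{t_-}^{-2}I$ such that*
$$\mathrm{TV}(p_\delta,q)\ge1-e^{-c_0\Gamma},\qquad \mathrm{KL}(p_\delta|q)\ge c_0\Gamma. \tag{6}$$

The Hessian bound implies the growth condition of [1, Assumption 2], so the theorem applies to ZOD-MC within its own assumptions.

**Why averaging hurts.** The following picture is only a guide to the proof. The target is a Gaussian together with a random code of small total mass. The reverse diffusion selects a codeword when its log posterior weight reaches zero. During a step with signal-to-noise ratio $a\asymp dh$, one posterior sample gains about $a/2$ in log weight, which is the correct amount. Averaging gives $n$ candidates a chance, but divides the signal-to-noise ratio of each by $n^2$. The selection rate therefore falls to at most about $1/n$ of the correct one. Fluctuations of size $\sqrt a$ repair the deficit only when $a\lesssim1$. All selections happen within a window of length about $d^{-1/2}$, and later steps cannot recover the missing mass.

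**Remark 1 (The two scales).** Suppose that $h_k\asymp h\ll\Delta\le1$ inside the window and that the other steps are negligible. Then $\Gamma\asymp\min(d\Delta^2,dh)$, so DDMC fails when $h\gg1/d$ and $\Delta\gg d^{-1/2}$. The last term of (5) is $O(dh\min(1,\sqrt d\,\Delta))$. Hence the window is harmless if $h\ll1/d$, or if $h\asymp1/d$ and $\Delta\ll d^{-1/2}$.

**Remark 2 (Scope).** The constants are not optimized, and the mixtures have exponentially many components. The target may depend on the schedule and on the $n_k$. Theorem 2 concerns errors of constant order or larger. It does not determine the rate at which the error vanishes as $d^{3/2}S\to0$.

### 3.3 The Choice of Time Schedule

Three schedules are compared in [1]: constant steps, linear steps (equally spaced $\sqrt{\tau_k}$), and exponential decay. For $T\ge1$ and $\delta\le1/2$, summing over the dyadic blocks in (2) bounds both $S$ and $S^*$ by constant multiples of
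$$\frac TN\Big(T+\frac1\delta\Big),\qquad \frac{\sqrt T}N\Big(T^{3/2}+\frac1{\sqrt\delta}\Big),\qquad \frac{(T+\ln(1/\delta))^2}N,$$
respectively. When $h_*\le1/4$, Theorem 1 therefore recovers the rates of [1] for these schedules, and it drops the requirement $n_k\ge\gamma_k^{-1}e^{-2\tau_k}$ imposed there. Theorem 2 shows that the different dependences on $\delta$ belong to the sampler itself.

**Corollary 1.** *Let the oracle be exact, $T\ge1$, $\gamma_k\le1$ and $n_k\ge2$. Let $d$ and $1/\delta$ exceed an absolute constant. If $\mathrm{TV}(p_\delta,q)\le1/2$ for all targets with $\mathrm m_2^2\le2d$, then $N\gtrsim d\ln(1/\delta)$. Moreover, $N\gtrsim dT/\delta$ for constant steps, and $N\gtrsim d\sqrt{T/\delta}$ for linear steps.*

For fixed $T$, the last two bounds match Theorem 1. For the best schedule, a gap of one factor $\ln(1/\delta)$ remains.

## 4 A Counterexample and the Sharp Exponent

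For a large integer $M$, define a schedule $\mathcal T_M$ by building upward from $\delta=1/2$:

1. Take $M$ steps of length $M^{-2}$.
2. Halve the length at each further step until it is at most $M^{-3}/\ln d$.
3. Keep that length until the time exceeds $\ln d$, and call the final time $T$.

Consecutive steps differ by a factor of at most two, as [1, Theorem 1] requires.

**Corollary 2.** *Let $d$ be large and $2\le n\le\infty$. Use an exact oracle and the schedule $\mathcal T_M$ with $M=\lceil d^{2/5}\rceil$. There is a Gaussian mixture with $\mathrm m_2^2\le2d$ and $\nabla^2V\preceq2I$ for which*
$$\mathrm{KL}(p_\delta|q)=O(d^{-1/5})\ \text{ if }n_k\equiv1,\qquad\qquad \mathrm{KL}(p_\delta|q)=\Omega(d^{1/5})\ \text{ if }n_k\equiv n.$$
*In the second case $\mathrm{TV}(p_\delta,q)\ge1-e^{-\Omega(d^{1/5})}$. For $n\ge d^2$, the right side of (3) is $O(d^{-1/5})$, so (3) is false.*

**Remark 3 (The gap in [1]).** After a summation by parts, the proof of [1, Theorem 1] bounds the difference of consecutive coefficients $\gamma_ke^{-2\tau_k}/\sigma_{\tau_k}^4$ by a quantity that is cubic in the step sizes. When $\gamma_k=2\gamma_{k-1}$, this difference is of first order.

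**Corollary 3.** *Let $\beta(n)$ be the smallest $\beta$ for which some constant $C$ gives*
$$\mathrm{KL}(p_\delta|q)\le C\big(\mathrm{KL}(p_T|\gamma^d)+d^\beta S\big) \tag{7}$$
*for DDMC with an exact oracle and $n_k\equiv n$, in every dimension, for every schedule with $h_*\le1/4$ and every target with $\mathrm m_2^2\le2d$. Then*
$$\beta(1)=1,\qquad \beta(n)=\tfrac32\quad\text{for all }2\le n\le\infty.$$

## Appendix A. Related Works on Discretization Error

Reeves and Pfister [10] express the path error of the posterior-mean sampler through the I-MMSE identity. Formula (8) below reduces to an expression of their type as $n\to\infty$. The term $dS^*$ is a Monte Carlo counterpart of the bounds in [5, 11]. The order $d^{3/2}$ in Lemma 3 is known from [6], and related bounds on the width of MMSE transitions appear in [13]. We include a short proof for completeness. It is folklore that one posterior sample followed by a Gaussian bridge gives an exact reverse step. The new ingredient in Theorem 1 is that the cost of averaging is controlled by a total correlation.

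The collapse of a reverse diffusion onto one of exponentially many random points was studied in [14]. Codes of random rate were used for query lower bounds in [7]. The papers [8, 9] add a cutoff on the likelihood ratio of each codeword, and [9] describes the time scales $d^{-1/2}$ and $d^{-1}$ for such codes. We use both devices, together with an estimate of soft-covering type [15].

The lower bounds in [7, 8, 9] hold for all algorithms that must tolerate score errors. Theorem 2 concerns one algorithm with an exact oracle. To our knowledge, both its localization to one window of the schedule and the separation between one and two samples are new. It does not restrict the adaptive samplers of [8, 9], which need only $\tilde O(\sqrt d)$ queries to sufficiently accurate scores.

## Appendix B. Proofs

The letter $C$ denotes an absolute constant that may change from line to line. As $n_k\to\infty$, the kernel of (1) converges in total variation at every point, by the law of large numbers. Hence $q$ converges too. We use this to pass from finite $n_k$ to $n_k=\infty$.

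### B.1 Proof of Theorem 1

By lower semicontinuity of KL, we may take all $n_k$ finite. Let $P_k^*$ be the law of $X_{\tau_{k+1}}$ given $X_{\tau_k}$, and let $Q_k$ be the kernel of (1). The chain rule gives
$$\mathrm{KL}(p_\delta|q)\le\mathrm{KL}(p_T|\gamma^d)+\sum_k\mathcal K_k,\qquad \mathcal K_k=\mathbb E\,\mathrm{KL}\big(P_k^*(X_{\tau_k},\cdot)\,|\,Q_k(X_{\tau_k},\cdot)\big).$$
Fix $k$ and drop it from the notation. Put
$$v=e^{2\gamma}-1,\qquad \rho=\sigma_\gamma^2/\sigma_\tau^2,\qquad \lambda=\lambda_\tau,\qquad l=\lambda_{\tau-\gamma}-\lambda.$$
Then $\rho\le2h\le1/2$ and $l/\lambda=\rho/(1-\rho)\le4h$.

**Splitting the exact step.** Write $X_\tau=e^{-\gamma}X_{\tau-\gamma}+\sigma_\gamma W$, and condition the Gaussian vector $W$ on $(X_\tau,X_0)=(x,z)$. The conditional law of $X_{\tau-\gamma}$ is
$$\mathsf B(x,z)=\mathcal N\big(e^\gamma x+2\sinh(\gamma)\,s_\tau(x,z),\ (1-\rho)vI\big).$$
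In comparison, a step of (1) with sample mean $z$ has law
$$\mathsf A(x,z)=\mathcal N\big(e^\gamma x+2(e^\gamma-1)\,s_\tau(x,z),\ vI\big).$$
Let $Y_j=X_0+\sqrt{n/l}\,Z_j$ for $j\le n$, with fresh independent $Z_j\sim\gamma^d$, and let $\bar Y$ be their average. Set
$$X'=e^\gamma X_\tau+2\sinh(\gamma)\,s_\tau(X_\tau,\bar Y).$$
Since $(2\sinh(\gamma)e^{-\tau}/\sigma_\tau^2)^2/l=(1-\rho)v$, the pair $(X_\tau,X')$ has the law of $(X_\tau,X_{\tau-\gamma})$.

Let $\mathrm{TC}$ be the total correlation of $Y_1,\dots,Y_n$ given $X_\tau$, that is, the expected KL divergence between their conditional joint law and the product of their conditional marginals. The $Y_j$ are independent given $X_0$, and precisions of independent Gaussian observations add. The I-MMSE identity therefore gives
$$\mathrm{TC}=nI(X_0;Y_1|X_\tau)-I(X_0;Y_1,\dots,Y_n|X_\tau)=\frac12\int_0^l\big[\mathrm{mmse}(\lambda+u/n)-\mathrm{mmse}(\lambda+u)\big]\,du. \tag{8}$$

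**Comparing with DDMC.** For each $x$, fix an optimal coupling of the posterior and the oracle's law. Starting from $(x,Y_1,\dots,Y_n)$, with $x=X_\tau$, do the following independently for each $j$. Draw $z_j$ from the law of $X_0$ given $(x,Y_j)$. Then draw $\hat z_j$ from the coupling, given $(x,z_j)$. Write $\mathbf z=(z_j,\hat z_j)_{j\le n}$, and let $\bar z$ and $\tilde z$ be the averages of the $z_j$ and the $\hat z_j$. Let $\mathbb P$ be the law of $(x,\mathbf z,X')$.

Let $\mathbb Q^0$ be the law produced by the same procedure when the $Y_j$ are made conditionally independent given $x$. Data processing gives $\mathrm{KL}(\mathbb P|\mathbb Q^0)\le\mathrm{TC}$. Under $\mathbb Q^0$, the pairs $(z_j,\hat z_j)$ are i.i.d. from the coupling given $x$, and $X'\sim\mathsf B(x,\bar z)$ given $(x,\mathbf z)$.

Define $\mathbb Q$ by replacing this last conditional law with $\mathsf A(x,\tilde z)$. Under $\mathbb Q$, the pair $(x,X')$ is one DDMC step from $p_\tau$. Hence
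$$\mathcal K\le\mathrm{KL}(\mathbb P|\mathbb Q)=\mathrm{KL}(\mathbb P|\mathbb Q^0)+\mathbb E_{\mathbb P}\ln\frac{d\mathsf B}{d\mathsf A}(X')\le2\,\mathrm{TC}+\mathbb E_{\mathbb P}\ln\int\frac{d\mathsf B}{d\mathsf A}\,d\mathsf B.$$
The last step is the Donsker–Varadhan inequality, applied conditionally on $(x,\mathbf z)$.

By (4), the last logarithm is at most $-\frac d2\ln(1-\rho^2)+\|m\|^2/v$, where the difference of the means is
$$m=(e^\gamma-1)\Big[(1-e^{-\gamma})\,s_\tau(x,\bar z)+\frac{2e^{-\tau}}{\sigma_\tau^2}(\tilde z-\bar z)\Big].$$
Each triple $(x,z_j,\hat z_j)$ has the same law under $\mathbb P$ as under $\mathbb Q^0$. By convexity, $\mathbb E_{\mathbb P}\|s_\tau(x,\bar z)\|^2\le d/\sigma_\tau^2$ and $\mathbb E_{\mathbb P}\|\tilde z-\bar z\|^2\le\delta(\tau)^2$. Since $(e^\gamma-1)^2/v=\tanh(\gamma/2)\le\gamma/2$, we obtain
$$\mathbb E_{\mathbb P}\|m\|^2/v\le dh^3+4h\lambda\,\delta(\tau)^2.$$
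Also $-\frac d2\ln(1-\rho^2)\le\frac23d\rho^2\le\frac83dh^2$. Therefore
$$\mathcal K\le2\,\mathrm{TC}+3dh^2+4h\lambda\,\delta(\tau)^2. \tag{9}$$

**Bounding the total correlation.** By Lemma 3, the integrand in (8) is at most $5d^{3/2}(1-1/n)u/\lambda^2$. With $l/\lambda\le4h$, this gives $\mathrm{TC}\le20(1-1/n)d^{3/2}h^2$.

Monotonicity of the MMSE also gives
$$\mathrm{TC}_k\le2h_k\lambda_{\tau_k}\big[\mathrm{mmse}(\lambda_{\tau_k})-\mathrm{mmse}(\lambda_{\tau_{k+1}})\big].$$
Over the indices with $2^j\le\lambda_{\tau_k}<2^{j+1}$, the brackets telescope to at most $2^{-j}d$. Thus $\sum_k\mathrm{TC}_k\le4dS^*$. Summing (9) with either bound proves (5). ∎

### B.2 A Random Gaussian Mixture

Sections B.2–B.4 prove the following statement. Theorem 2 then follows by taking products.

**Proposition 1.** *There is an absolute constant $K\ge1$ such that, in the setting of Theorem 2, the conditions $\Delta\ge Kh_*$ and $\Gamma\ge K$ imply $\mathrm{TV}(p_\delta,q)\ge4\cdot10^{-4}$ for some target with the stated properties.*

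Since $d\ge\Gamma\ge K$, we may assume that $d$ exceeds any given absolute constant. Until the end of Section B.4, all $n_k$ are finite.

**The target.** Let $J(r)=\frac d2\ln\sigma_r^{-2}$, so that $J'(r)=-d\lambda_r$. Put
$$r_k=\tau_k+t_-,\qquad J_k=J(r_k),\qquad \mathcal J=[J(t_++t_-),\,J(2t_-)],\qquad D=|\mathcal J|,\qquad R=\max(\sqrt d,\,dh_*).$$
The sequence $J_k$ increases, and $J_k\in\mathcal J$ exactly when $\tau_k\in[t_-,t_+]$. For $t\in[t_-,t_+]$ we have $\lambda_{t+t_-}\ge\lambda_{2t}\ge1/(54t)$. Hence $D\ge d\Delta/54$, and
$$\iota:=\max(R,N')/D\le54/\sqrt K. \tag{10}$$

Set $\alpha=1/100$. Draw $U$ uniformly from $\mathcal J$, and note that $U\ge J(2)\ge d/110$. Given $U$, let $\mathcal C$ be a Poisson process with intensity $\alpha e^U\gamma^d$. Its points are the *codewords*. Define
$$\mu=\frac{\gamma^d+e^{-U}\sum_{c\in\mathcal C}\delta_c}{1+e^{-U}|\mathcal C|}.$$
The target $p$ is obtained by running the OU process from $\mu$ for time $t_-$. It is a finite Gaussian mixture. It is also a convolution with $\mathcal N(0,\sigma_{t_-}^2I)$, so $\nabla^2V\preceq\sigma_{t_-}^{-2}I$.

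**One step of DDMC.** Fix a step $k$ with current point $x$, and drop the index where possible. Describe $c\in\mathbb R^d$ by the coordinate $g=(c-e^{-r}x)/\sigma_r$, and define
$$\ell=\ln\frac{\mathcal N(x;e^{-r}c,\sigma_r^2I)}{\mathcal N(x;0,I)}=J_k+\tfrac12\|x\|^2-\tfrac12\|\sigma_rx-e^{-r}g\|^2,\qquad w=e^{\ell-U}. \tag{11}$$
In the coordinate $g$, the measure $e^\ell\gamma^d(dc)$ is $\gamma^d(dg)$. So the posterior of the latent point $c\sim\mu$, given $x$, is
$$\pi=\frac{\gamma^d+\sum_{c\in\mathcal C}w_c\,\delta_{g_c}}{1+\sum_{c\in\mathcal C}w_c}. \tag{12}$$

An exact posterior sample $z$ is obtained by drawing $g\sim\pi$ and then drawing $z$ given $(c,x)$. By Gaussian conditioning, $s_\tau(x,z)$ is then Gaussian with mean $(e^{-r}c-x)/\sigma_r^2=-x+\sqrt{\lambda_r}\,g$ and covariance $(\lambda_\tau-\lambda_r)I$. Thus (1) becomes
$$x_{k+1}=(2-e^\gamma)x+\sqrt{e^{2\gamma}-1}\,\Big(\frac{\sqrt{a_k/d}}{n}\sum_{j=1}^ng_j+\xi\Big)+\zeta,\qquad a_k=4d\lambda_r\tanh\frac\gamma2. \tag{13}$$
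Here the $g_j$ are i.i.d. from $\pi$, and $\zeta$ is an independent centered Gaussian vector with covariance $4(e^\gamma-1)^2(\lambda_\tau-\lambda_r)I/n$. Since $a_k\le2d\gamma_k\lambda_{r_k}$ and $\lambda_r\le1/(2r)$,
$$a_k\le2(J_{k+1}-J_k),\qquad a_k\le2R,\qquad a_k\le d. \tag{14}$$

**The reference chain.** Let $P_k$ be the kernel (13) with $g_j\sim\gamma^d$, and let $P$ be the corresponding path law from $x_0\sim\gamma^d$. This is DDMC for the target $\gamma^d$, and it does not depend on $(U,\mathcal C)$.

**Lemma 1.** *Under $P$ we have $x_k\sim\mathcal N(0,u_kI)$, with $1\le u_k\le1+25h_*\le30$. If $x\sim\mathcal N(0,u_kI)$ and $g\sim\gamma^d$ are independent, then*
$$\operatorname{Var}\ell\le Cd,\qquad \mathbb EG^{16}\le C,\qquad\text{where } G=e^{|\ell-J_k|/R}.$$

*Proof.* From (13), $u_0=1$ and
$$u_{k+1}-1=(2-e^\gamma)^2(u_k-1)+(e^\gamma-1)^2(2+4\lambda_\tau/n). \tag{15}$$
We have $1-(2-e^\gamma)^2=(e^\gamma-1)(3-e^\gamma)$ and $2+4\lambda_\tau\le4/\sigma_\tau^2$. So the fixed point of this affine map is at most
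$$\frac{4(e^\gamma-1)}{(3-e^\gamma)\sigma_\tau^2}\le25h_k\qquad\text{for }\gamma\le1.$$
Also $h_k\le\gamma_k/\sigma_{\gamma_k}^2\le\sigma_1^{-2}<1.16$. Induction proves the first claim.

Both vectors whose norms appear in (11) are isotropic centered Gaussians with variance in $[1,u_k]$. Their squared norms have variance $O(d)$. Each squared norm differs from $d$ by at most $25R+30|\chi_d^2-d|$, where $\chi^2_d$ is a chi-square variable. Finally, $\mathbb Ee^{A|\chi_d^2-d|/\sqrt d}\le2e^{2A^2}$ for $0\le A\le\sqrt d/4$. Cauchy–Schwarz and $R\ge\sqrt d$ give the bound on $G$. ∎

**Averaging over the code.** From now on, $x\sim\mathcal N(0,u_kI)$ is independent of $(U,\mathcal C)$. Given $(x,U)$, the points $g_c$ form a Poisson process with intensity
$$\alpha\,w^{-1}\gamma^d(dg). \tag{16}$$
Integrate over $U$ and substitute $w=e^{\ell-U}$. For $f\ge0$, this gives
$$\mathbb E\sum_{c\in\mathcal C}f(w_c,g_c)=\frac\alpha D\,\mathbb E\int_0^\infty f(w,g)\,\mathbf 1\{\ell-\ln w\in\mathcal J\}\,\frac{dw}{w^2}, \tag{17}$$
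where $(x,g)$ on the right is distributed as in Lemma 1. Put $\omega_k=\exp(-\operatorname{dist}(J_k,\mathcal J)/R)$. The triangle inequality gives
$$\mathbf 1\{\ell-\ln w\in\mathcal J\}\le\omega_k\,G\,e^{|\ln w|/R}. \tag{18}$$

### B.3 One-Step Estimates

Write $a=a_k$, $\omega=\omega_k$ and $b=a/n^2$. Choose the threshold
$$\theta=\begin{cases}\infty&\text{if }a\le1\quad\text{(case 1)},\\ a^{-1/2}&\text{if }1<a\le n^2\quad\text{(case 2)},\\ n^{-1}e^{-0.9b}&\text{if }a>n^2\quad\text{(case 3)},\end{cases}$$
and put $\theta_0=\min(\theta,1)$. By (14), $|\ln\theta_0|\le2a\le4R$.

Call a codeword *heavy* if $w_c>\theta$, *light* if $w_c\le\theta_0$, and *intermediate* otherwise. Intermediate codewords occur only in case 1, and heavy ones only in cases 2 and 3.

Let $\tilde\pi$ be (12) with the heavy codewords deleted from both sums. Let $\tilde Q_k$ be the kernel (13) with $g_j\sim\tilde\pi$. One draw from $\pi$ is heavy with probability at most $\sum_{\rm heavy}w_c$. Therefore the DDMC kernel satisfies
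$$Q_k(x,\cdot)\ge(1-\kappa_k(x))\,\tilde Q_k(x,\cdot),\qquad \kappa_k(x)=\min\Big(1,\ n\sum_{\rm heavy}w_c\Big). \tag{19}$$

**Lemma 2.** *Let $\psi(a)=\min(a,a^{3/4})$. For every $n\ge1$,*
$$\text{(a)}\ \ \mathbb E\kappa_k\le\frac\alpha D\Big(\frac{0.9\,a}n+\psi(a)\Big),\qquad \text{(b)}\ \ \mathbb E\kappa_k\le\frac{C\alpha\omega a}D,\qquad \text{(c)}\ \ \mathbb EH^2\big(\tilde Q_k(x,\cdot),P_k(x,\cdot)\big)\le\frac{C\alpha\omega\,\psi(a)}D.$$

*Proof of (a) and (b).* In case 1, $\kappa_k=0$. Otherwise use $\kappa_k\le\sum_{\rm heavy}\min(1,nw_c)$ and (17). Consider
$$\int_\theta^\infty\min(1,nw)\,\frac{dw}{w^2}.$$
In case 2 it is at most $1/\theta=\sqrt a$. In case 3 it equals $n+n\ln\frac1{n\theta}=n+0.9a/n$, and $n\le\sqrt a$. Dropping the indicator in (17) proves (a).

For (b), use (18). The factor $e^{|\ln w|/R}$ is at most $e^4$ on $[\theta,1]$, and $\int_1^\infty w^{-2+1/R}dw\le2$. Since $a>1$ and $\mathbb EG\le C$, the claim follows.

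*Proof of (c).* **Reduction to one sample.** Put $\epsilon=\sqrt{b/d}$, the coefficient of each $g_j$ inside the parentheses in (13). Replace the law $\tilde\pi$ by $\gamma^d$ for one $g_j$ at a time. The triangle inequality and data processing give
$$H\big(\tilde Q_k(x,\cdot),P_k(x,\cdot)\big)\le nH_1.$$
Here $H_1$ is the Hellinger distance between the law of $\epsilon g+\xi$, with $g\sim\tilde\pi$, and $\mathcal N(0,(1+\epsilon^2)I)$.

Let $y\sim\mathcal N(0,(1+\epsilon^2)I)$ be independent of everything else. Put
$$L=L(g,y)=\frac{\mathcal N(y;\epsilon g,I)}{\mathcal N(y;0,(1+\epsilon^2)I)},\qquad L_c=L(g_c,y).$$
Then $\int L\,\gamma^d(dg)=1$. So the likelihood ratio $\Lambda(y)$ between the two laws that define $H_1$ satisfies
$$|\Lambda-1|=\frac{\big|\sum_{\rm not\ heavy}w_c(L_c-1)\big|}{1+\sum_{\rm not\ heavy}w_c}\le\Big|\sum_{\rm light}w_c(L_c-1)\Big|+\max_{\rm intermediate}|L_c-1|.$$
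Write the light sum as $A+B$, where $B$ is its conditional mean given $(x,U,y)$.

Let $\phi(t)=\min(|t|,t^2)$. Then $(\sqrt\Lambda-1)^2\le\phi(\Lambda-1)$ and $\phi(t_1+\dots+t_j)\le j^2\sum_i\phi(t_i)$. Split the centered Poisson sum $A$ according to whether a summand has absolute value at most one. Use the variance formula on the small summands and the first moment on the large ones. This gives
$$\mathbb E\phi(A)\le8\,\mathbb E\sum_{\rm light}\phi\big(w_c(L_c-1)\big).$$
Consequently $\mathbb EH_1^2\le C(E_1+E_2+E_3)$, where
$$E_1=\mathbb E\sum_{\rm light}\phi\big(w_c(L_c-1)\big),\qquad E_2=\mathbb E\sum_{\rm intermediate}(L_c-1)^2,\qquad E_3=\mathbb EB^2.$$
It remains to show that $n^2E_i\le C\alpha\omega\psi(a)/D$ for each $i$.

**Two moment bounds.** With $x,g,y$ independent, we claim that
$$\mathbb E[G(L-1)^2]\le Cb\quad\text{if }b\le1,\qquad\qquad \mathbb E[G|L-1|^{3/2}]\le Ce^{0.45b}\quad\text{always}. \tag{20}$$
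By (4), $\mathbb E_yL^2\le e^{bt}$ with $t=1+\|g\|^2/d$. For $b\le1$, convexity gives $\mathbb E_y(L-1)^2\le be^t$. Since $\mathbb Ee^{2t}\le C$ for $d\ge8$, Cauchy–Schwarz and Lemma 1 give the first bound.

For $1\le\nu\le2$, Gaussian integration and Bernoulli's inequality give
$$\mathbb EL^\nu=\frac{(1+\epsilon^2)^{\nu d/2}}{(1+\nu(2-\nu)\epsilon^2)^{d/2}}\le(1+\epsilon^2)^{\nu(\nu-1)d/2}\le e^{\nu(\nu-1)b/2}.$$
In particular $\|L-1\|_{8/5}\le2e^{0.3b}$. Hölder's inequality with exponents $16$ and $16/15$ gives the second bound.

**The terms $E_1$ and $E_2$.** For $\nu\in\{3/2,2\}$ we have $\phi(t)\le|t|^\nu$. By (17) and (18),
$$E_1\le\frac{\alpha\omega}D\,\mathbb E[G|L-1|^\nu]\int_0^{\theta_0}w^{\nu-2-1/R}\,dw\le\frac{C\alpha\omega}D\,\theta_0^{\nu-1}\,\mathbb E[G|L-1|^\nu].$$
The last step uses $R\ge4$ and $|\ln\theta_0|\le4R$. By (20), $n^2E_1$ is at most $C\alpha\omega/D$ times:

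- $n^2b=a$ in case 1, taking $\nu=2$;
- $n^2a^{-1/2}b=\sqrt a$ in case 2, taking $\nu=2$;
- $n^2\cdot n^{-1/2}e^{-0.45b}\cdot e^{0.45b}=n^{3/2}\le a^{3/4}$ in case 3, taking $\nu=3/2$.

Each of these is at most $\psi(a)$. The term $E_2$ occurs only in case 1, where the same formulas give
$$n^2E_2\le n^2\,\frac{\alpha\omega}D\,\mathbb E[G(L-1)^2]\int_1^\infty w^{-2+1/R}\,dw\le\frac{C\alpha\omega a}D.$$

**The term $E_3$.** By (16), $B=\alpha\int(L-1)F\,\gamma^d(dg)$, where $F=\mathbf 1\{\ell\le U+\ln\theta_0\}$. The measure $L\,\gamma^d(dg)$ is the conditional law of $g$ given $\epsilon g+\xi=y$. Gebelein's inequality therefore gives
$$\mathbb E_yB^2\le\alpha^2\epsilon^2\operatorname{Var}_gF=\alpha^2\epsilon^2\,\Pr\big(\ell\le U+\ln\theta_0<\ell'\ \big|\ x,U\big).$$
Here $\ell'$, and $G'$ below, use the same $x$ and an independent copy of $g$.

The set of $U\in\mathcal J$ for which this event occurs has length at most $|\ell-\ell'|$. It is empty unless $\operatorname{dist}(J_k,\mathcal J)\le|\ell-J_k|+|\ell'-J_k|+4R$. By Lemma 1,
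$$n^2E_3\le\frac{\alpha^2a}{d}\cdot\frac{e^4\omega}D\,\mathbb E\big[|\ell-\ell'|\,GG'\big]\le\frac{C\alpha\omega}D\cdot\frac a{\sqrt d}.$$
Since $a\le d$, we have $a/\sqrt d\le\min(a,\sqrt a)\le\psi(a)$. ∎

### B.4 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Take $K$ large enough that $\iota\le1$.

**Summing over the steps.** By (14), every interval $\mathcal I$ satisfies
$$\sum_{k:\,J_k\in\mathcal I}a_k\le2|\mathcal I|+2R.$$
Indeed, all terms but the last telescope, and the last is at most $2R$. For the $N'$ steps that start in the window, this and Hölder's inequality give
$$\sum a_k\le2D+2R,\qquad \sum\psi(a_k)\le(N')^{1/4}(2D+2R)^{3/4}\le C\iota^{1/4}D.$$
For the other steps, cut the complement of $\mathcal J$ into intervals of length $R$. This gives $\sum\omega_ka_k\le2\sum_{j\ge0}4Re^{-j}\le13R$.

Apply Lemma 2(a) in the window, where $n_k\ge2$. Apply Lemma 2(b) outside it, and Lemma 2(c) everywhere. We obtain
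$$\sum_k\mathbb E\kappa_k\le\alpha\,(0.9+C\iota^{1/4}),\qquad \sum_k\mathbb EH^2\big(\tilde Q_k(x_k,\cdot),P_k(x_k,\cdot)\big)\le C\alpha\,\iota^{1/4}, \tag{21}$$
where $(x_k)\sim P$ is independent of the code. The constant $0.9<1$ in (21) is the only place where $n_k\ge2$ is used.

**The sampler puts too little mass near the code.** Let $\mathcal E$ be the set of points $x$ at which some codeword has weight $w_c\ge100$, with weights computed from (11) at $k=N$. By (16), $\mathbb E\sum_cw_c=\alpha$ for every fixed $x$. Markov's inequality gives $\Pr(x\in\mathcal E)\le\alpha/100$.

Let $\tilde Q$ be the path law with kernels $\tilde Q_k$ and $x_0\sim\gamma^d$. By (19), $q(\mathcal E)\le\tilde Q[\Phi]$, where
$$\Phi=1-\mathbf 1\{x_N\notin\mathcal E\}\prod_k(1-\kappa_k(x_k))\le\mathbf 1\{x_N\in\mathcal E\}+\sum_k\kappa_k(x_k).$$
Since $0\le\Phi\le1$, the triangle inequality in $L^2$ gives
$$\sqrt{\mathbb E\,\tilde Q[\Phi]}\le\sqrt{\mathbb E\,P[\Phi]}+\sqrt{\mathbb EH^2(\tilde Q,P)}.$$
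By (21) and Lemma 4,
$$\mathbb E\,q(\mathcal E)\le\alpha\Big(\sqrt{0.91+C\iota^{1/4}}+\sqrt{C\iota^{1/4}}\Big)^2. \tag{22}$$

**The target puts more mass there.** Let $c,Z\sim\gamma^d$ be independent, and let $x=e^{-r_N}c+\sigma_{r_N}Z$. For this pair, (11) reads
$$\ell^*=J_N+\tfrac12\|x\|^2-\tfrac12\|Z\|^2,$$
so $\mathbb E|\ell^*-J_N|\le\sqrt{2d}$. Since $J_N\ge\max\mathcal J$ and $U$ is uniform on $\mathcal J$,
$$\Pr(\ell^*<U+\ln100)\le\frac{\sqrt{2d}+\ln100}D\le C\iota.$$
In $p_\delta(\mathcal E)$, keep only the mass on which the generating codeword itself has weight at least $100$. The Mecke formula gives
$$\mathbb E\,p_\delta(\mathcal E)\ge\alpha\,\mathbb E\bigg[\frac{\mathbf 1\{\ell^*\ge U+\ln100\}}{1+e^{-U}(|\mathcal C|+1)}\bigg]\ge\frac{\alpha\,(1-C\iota)}{1+2\alpha}, \tag{23}$$
where $\ell^*$ is independent of $(U,\mathcal C)$. The second inequality is Jensen's inequality given $U$, together with $e^{-U}\le\alpha$.

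**Choosing a code.** By (10), we can fix $K$ so that the right side of (22) is at most $0.92\alpha$ and that of (23) is at least $0.97\alpha$. Then
$$\mathbb E[p_\delta(\mathcal E)-q(\mathcal E)]\ge5\cdot10^{-4}.$$
Neither the law of the code nor the set $\mathcal E$ depends on the $n_k$. By bounded convergence, this inequality also holds when some $n_k$ are infinite.

Given $U$, the sum $e^{-U}\sum_c\|c\|^2$ has mean $\alpha d$ and variance $\alpha e^{-U}d(d+2)$. For large $d$, it exceeds $d$ with probability at most $10^{-4}$. Outside this event, $\mu$ has second moment at most $2d$, and so does $p$. Hence some realization satisfies both $\mathrm m_2^2\le2d$ and $p_\delta(\mathcal E)-q(\mathcal E)\ge4\cdot10^{-4}$. ∎

*Proof of Theorem 2.* Take $C_0=2K$. Put $m=\lceil Kd/\Gamma\rceil\le2Kd/\Gamma$ and $j=\lfloor d/m\rfloor\ge\Gamma/(4K)$. Proposition 1 applies to the same schedule in dimension $m$. Let $p$ be the product of $j$ copies of the resulting target, with standard Gaussians in the remaining coordinates. This is a finite Gaussian mixture that obeys the stated moment and Hessian bounds.

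The posterior factorizes over the blocks, so DDMC runs independently on each block. On each of the $j$ blocks, the Hellinger affinity between the target at time $\delta$ and the output is at most $\sqrt{1-\mathrm{TV}^2}\le e^{-c_1}$, with $c_1>0$ absolute. The total affinity $\mathcal A=\int\sqrt{dp_\delta\,dq}$ is thus at most $e^{-c_1j}$. The inequalities $\mathrm{TV}\ge1-\mathcal A$ and $\mathrm{KL}\ge-2\ln\mathcal A$ give (6), with $c_0=c_1/(4K)$. ∎

### B.5 Proofs of the Corollaries

*Proof of Corollary 1.* Enlarge $C_0$ so that $c_0C_0\ge1$, and let $d\ge C_0$. Recall from the proof of Lemma 1 that $h_*<2$. By Theorem 2, every window with $\Delta\ge2C_0$ must satisfy $N'>d\Delta/C_0$. The window $[\delta,1]$ gives the first claim.

Now take the window $[\delta,e^{2C_0}\delta]$. It has $N'\le e^{2C_0}\delta N/(T-\delta)$ for constant steps, and $N'\le e^{C_0}\sqrt\delta\,N/(\sqrt T-\sqrt\delta)$ for linear steps. This gives the other two claims. ∎

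*Proof of Corollary 2.* On $\mathcal T_M$ we have $\gamma_k\le h_k\le2\gamma_k$. The three stages contribute $M^{-3}$, at most $M^{-4}$, and at most $2M^{-3}$ to $\sum_k\gamma_k^2$. For the window $[\frac12,\frac12+\frac1M]$ we have $N'=M$ and $\Delta\ge1/M$. Therefore
$$S\le16M^{-3},\qquad h_*\le2M^{-2},\qquad \Gamma\ge d/M^2, \tag{24}$$
and $\Delta\ge C_0h_*$ once $M\ge2C_0$. Since $T\ge\ln d$, the initialization error is at most $3/d$.

For $M=\lceil d^{2/5}\rceil$, (24) gives $dS=O(d^{-1/5})$ and $\Gamma=\Omega(d^{1/5})$. Theorem 2 provides the target and the lower bounds, because $\sigma_{1/2}^{-2}<2$. Theorem 1 provides the upper bound for $n_k\equiv1$. Finally, $\sum_kh_k\lambda_{\tau_k}=O(1)$, so the last term of (3) is $O(1/d)$ when $n\ge d^2$. ∎

*Proof of Corollary 3.* Theorem 1 gives $\beta(1)\le1$ and $\beta(n)\le3/2$.

For $n=1$, fix a schedule and take $p=\gamma^d$. By (15), $q=\mathcal N(0,u_NI)$ with $u_N>1$ independent of $d$. The KL error is then a positive multiple of $d$, while the initialization error is zero. So $\beta(1)\ge1$.

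For $n\ge2$, use $\mathcal T_M$ with $M=\lfloor\sqrt{d/C_0}\rfloor$. By (24) and Theorem 2, some target has $\mathrm{KL}(p_\delta|q)\ge c_0C_0$. The right side of (7) is $O(d^{-1}+d^{\beta-3/2})$. Letting $d\to\infty$ shows that $\beta\ge3/2$. ∎

### B.6 Side Lemmas

**Lemma 3.** *For $0<\lambda<\lambda'$,*
$$\mathrm{mmse}(\lambda)-\mathrm{mmse}(\lambda')\le5d^{3/2}\Big(\frac1\lambda-\frac1{\lambda'}\Big).$$

*Proof.* Put $m(v)=\mathrm{mmse}(1/v)$ and $Y=X_0+\sqrt v\,Z$. Let $f(Y)=\mathbb E[X_0|Y]$. Its squared error is
$$\mathsf e=\|X_0-f(Y)\|^2=v\,\|Z-\mathbb E[Z|Y]\|^2.$$
Conditional expectation contracts $L^4$, so $\|\mathsf e\|_2\le4v\sqrt{d(d+2)}$.

Use the same estimator at noise variance $v(1+t)$, where $0<t<1$. This reweights $Z$ by the density of $\mathcal N(0,(1+t)I)$ with respect to $\gamma^d$. Cauchy–Schwarz and (4) give
$$m(v+vt)-m(v)\le\|\mathsf e\|_2\sqrt{(1-t^2)^{-d/2}-1}\le(2\sqrt6+o(1))\,d^{3/2}\,vt$$
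as $t\to0$, uniformly in $v$. Since $2\sqrt6<5$, summing over a fine partition of $[1/\lambda',1/\lambda]$ proves the claim. ∎

The next lemma is a version of an inequality of Jayram [16].

**Lemma 4.** *Let $P$ and $\tilde Q$ be laws of Markov chains $(x_k)_{k\le N}$ with the same initial law, whose kernels $P_k$ and $\tilde Q_k$ have positive densities. Put $H_k=H(\tilde Q_k(x_k,\cdot),P_k(x_k,\cdot))$ and $\mathcal H=\sum_k\mathbb E_PH_k^2$. Then $H^2(\tilde Q,P)\le10\,\mathcal H$.*

*Proof.* All expectations are under $P$. Let $W_k$ be the square root of the likelihood ratio of $(x_0,\dots,x_k)$. Then $W_k^2$ is a martingale with mean one, and
$$\mathbb E[W_{k+1}|x_0,\dots,x_k]=W_k(1-H_k^2/2).$$
Let $\varsigma$ be the first $k$ with $W_k>2$, or $N$ if there is none. Optional stopping gives
$$\mathbb E(W_\varsigma-1)^2=2-2\,\mathbb EW_\varsigma=\mathbb E\sum_{k<\varsigma}W_kH_k^2\le2\mathcal H.$$
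If $W_\varsigma\le2$, then $\varsigma=N$. If $W_\varsigma>2$, then $W_\varsigma\le2(W_\varsigma-1)^2$. In both cases $W_N\ge W_\varsigma-2(W_\varsigma-1)^2$. Hence
$$H^2(\tilde Q,P)=2-2\,\mathbb EW_N\le2\mathcal H+8\mathcal H=10\,\mathcal H.\qquad∎$$
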